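# Input Perturbations under Destabilizing Feedback: Identification at Iterated-Logarithm Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding a random perturbation to the input is a standard way to identify a linear system in closed loop. Existing guarantees for general feedback restrict the growth of the state. We ask what the perturbation achieves when the feedback is only known to have bounded gain. From $n$ persistently perturbed samples, the input matrix can still be learned at the rate $n^{-1/2}$. A plant of controllability index $k$ can be learned at the rate $(\log\cdots\log n)^{-1/2}$, with $k$ nested logarithms. This rate is optimal at almost every plant with $r$ inputs and $kr$ states, once $r$ and the gain bound are large enough. The lower bound holds for standard Gaussian noise and a policy known to the estimator. Two states and two inputs already force the rate $(\log n)^{-1/2}$.

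## 1 Introduction

Feedback makes the input of a linear system depend on its state, so that their effects are hard to separate. The usual remedy is to add an independent perturbation to the input. The remedy is attractive because it appears to work whatever the controller does. Faradonbeh, Tewari and Michailidis [1] give a precise version of this principle. Their Theorem 2 bounds the least squares error under an arbitrary causal sequence of feedback gains, provided that the excitation dominates certain energies of its interaction with the state.

Related guarantees have similar provisos. The classical consistency condition requires the smallest eigenvalue of the Gram matrix to dominate the logarithm of the largest [2, 3]. Li et al. [4] ask whether random excitation suffices under general nonlinear and time-varying policies. They obtain the rate $n^{-1/2}$ when the trajectory is bounded. Al-Tawaha et al. [5] obtain this rate, up to logarithmic factors, for unstable plants under an unknown stabilizing controller. For explosive time-invariant dynamics, least squares succeeds under a regularity condition [6, 7] and can be inconsistent without it [7, 8].

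None of these results covers a general feedback that may destabilize the plant. When the state grows geometrically, the conditions of [1] fail. Yet the stability of a loop around an unknown plant is hard to certify, whereas a bound on the gain is easy to enforce. This leads to our question: *how well can a feedback of bounded gain hide the plant from an input perturbation?*

We show that the feedback cannot hide a controllable plant forever, but that each unit of the controllability index can cost one more nested logarithm. Theorem 1 gives an estimator that works under every feedback of bounded gain. Theorems 2 and 3, the main results, give matching lower bounds. In earlier work, the controllability index governs how the sample complexity depends on the dimension [9], and adaptive data collection costs a logarithmic factor [10]. Here the two together change the rate from a power of $n$ to an iterated logarithm.

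Several tools are borrowed. The estimator combines recursive residuals [11], the perturbation as an instrument (as in [5]), and the use of past data alone to estimate nuisance terms (as in [10, 12]). The transition matrix is recovered from Markov parameters as in [13]. The lower bound uses the classical solution of the Carathéodory–Schur problem by extending an isometry [14]. It was suggested by the forward-looking representation of explosive autoregressions in [8].

Section 2 formulates the problem. Section 3 presents the estimator and its error bound, and Section 4 presents the lower bounds. All proofs are in the appendix.

**Notation.** We write $A'$ for the transpose, $A^+$ for the pseudo-inverse, and $\|\cdot\|$ for the Euclidean and operator norms. Let $\log_{[0]}n=n$ and $\log_{[k+1]}n=\log\log_{[k]}n$. The positive constants $c,C$ may change from line to line and never depend on $n$.

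## 2 Problem Formulation

The state $x(t)\in\mathbb R^p$ and the input $u(t)\in\mathbb R^r$ satisfy $x(0)=0$ and
$$x(t+1)=A_0x(t)+B_0u(t)+w(t+1),\qquad u(t)=L_tx(t)+v(t).\tag{1}$$
The plant $\theta_0=[A_0,B_0]$ is unknown, $w$ is the noise, and $v$ is the perturbation.

Following [1], a policy is *causal* if $L_t$ is a possibly randomized function of $\theta_0$, the states up to time $t$, and the earlier inputs and perturbations. It is *adaptive* if it does not use $\theta_0$. It has *gain at most* $\ell$ if $\|L_t\|\le\ell$ always holds. An estimator is a function of the data $\{x(t+1),u(t),v(t)\}_{t<n}$. Fix a constant $b\ge1$.

**Assumption 1.** The perturbations are independent, have mean zero, and are independent of the noise and of the policy's randomization. Their covariances $\Sigma_t$ are known. For a known sequence $1=\sigma_0\ge\sigma_1\ge\cdots\ge0$,
$$\|v(t)\|\le b\sigma_t,\qquad \Sigma_t\succeq b^{-1}\sigma_t^2I.$$

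Let $\lambda(n)=\sum_{t<n}\sigma_t^2$. The perturbation is *persistent* if $\sigma_t=1$ for all $t$, so that $\lambda(n)=n$.

**Assumption 2.** For every $n$, $\sum_{t=1}^n\|w(t)\|^2\le bn$.

**Remark 1.** The noise need not be centered, independent over time, or nondegenerate. If Assumption 2 holds only on an event, we can condition on the noise and add the probability of the complement to the failure probability. For independent noise with bounded fourth moments, this addition tends to zero as $b\to\infty$, by the strong law of large numbers.

**Definition 1.** For a plant $\theta=[A,B]$, let $G_j=A^jB$ and $\mathbf G_k=[G_0,\dots,G_{k-1}]$. The *controllability index* is the least $k$ with $\operatorname{rank}\mathbf G_k=p$. Put
$$r_k(\theta)=\operatorname{rank}\mathbf G_k-\operatorname{rank}\mathbf G_{k-1},\qquad r_1(\theta)=\operatorname{rank}B.$$

Thus $r_k$ counts the directions that the input first reaches after $k$ steps.

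**Problem 1 (Identification under arbitrary feedback).** Let the noise be standard Gaussian, that is, i.i.d. $N(0,I)$, and let the perturbation be persistent. Call a rate $\varrho_n$ *attainable at $\theta$ against gain $\ell$* if there are estimators $\hat\theta_n$, a constant $C$ and a neighborhood of $\theta$ such that, for all large $n$,
$$\mathbb P\big(\|\hat\theta_n-\theta_0\|\le C\varrho_n\big)\ge0.9$$
for every $\theta_0$ in the neighborhood and every causal policy of gain at most $\ell$. Find the *optimal rate*: an attainable $\varrho_n$ such that no rate $o(\varrho_n)$ is attainable.

## 3 General Feedback

We first construct an estimator that tolerates geometric growth of the state, and then bound its error.

### 3.1 Estimation Procedure

**Definition 2.** Let
$$\mu(t)=\begin{bmatrix}x(t)\\u(t)-v(t)\end{bmatrix},\qquad V_t=I+\sum_{s<t}\mu(s)\mu(s)',\qquad a_t=\frac1{1+\mu(t)'V_t^{-1}\mu(t)}.$$
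For a sequence $y(t)\in\mathbb R^p$, define
$$e_y(t)=y(t)-\sum_{s<t}y(s)\mu(s)'V_t^{-1}\mu(t),\qquad \Phi_m(y)=\Big(\sum_{t<m}a_te_y(t)v(t)'\Big)\Big(\sum_{t<m}a_t\Sigma_t\Big)^{-1}.$$

So $\Phi_m$ regresses the one-step prediction errors of ridge regression on the perturbation. The weights $a_t$ discount the times at which the prediction is an extrapolation.

> **Algorithm 1: Identification on Nested Horizons**
>
> Inputs: a depth $k\ge1$ and horizons $n=n_0>n_1>\dots>n_k\ge1$.
>
> For $j=0,\dots,k$:
> - set $\hat y_j(t)=x(t+j+1)-\sum_{l<j}\hat G_l\,u(t+j-l)$ for $t<n_j$;
> - set $\hat G_j=\Phi_{n_j}(\hat y_j)$.
>
> Return $\hat B=\hat G_0$ and $\hat A=[\hat G_1,\dots,\hat G_k][\hat G_0,\dots,\hat G_{k-1}]^+$.

Each stage removes the effect of later inputs by using the previous estimates. These inputs can be exponentially large, so the removal is reliable only on a logarithmically shorter horizon.

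### 3.2 Identification Bound

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, that $\|\theta_0\|\le b$, and that the policy is causal with gain at most $b$. There are constants $c_1,C_1,C_2$, depending only on $b,p,r,k$, with the following property. Run Algorithm 1 with $n_{j+1}=\lfloor c_1\log\lambda(n_j)\rfloor$, and suppose that $n_k\ge1$. Then, with probability at least $1-\delta$,*
$$\|\hat G_j-A_0^jB_0\|^2\le\frac{C_1\log(2/\delta)}{\lambda(n_j)},\qquad 0\le j\le k.$$
*Suppose also that the $p$-th singular value of $\mathbf G_k$ at $\theta_0$ is $s>0$. Then, on the same event,*
$$\|\hat A-A_0\|^2\le\frac{C_2\log(2/\delta)}{s^2\lambda(n_k)}$$
*whenever the right-hand side is at most one.*

For a persistent perturbation, the rate for $A_0^jB_0$ is $(\log_{[j]}n)^{-1/2}$. In particular, instability does not affect the rate for $B_0$. Slightly shorter horizons remove the need to know $b$.

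**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and that $\lambda(n)\to\infty$. Run Algorithm 1 with $k=p$ and $n_{j+1}=\lfloor\log^{1/2}\lambda(n_j)\rfloor$. Then $[\hat A,\hat B]\to\theta_0$ almost surely, for every controllable plant and every causal policy of bounded gain.*

The last stage of Algorithm 1 discards almost all of the trajectory. The next section shows that, in the worst case, this loses only a constant factor.

## 4 Concealing Feedback

Throughout this section, the noise is standard Gaussian and Assumption 1 holds. The policies we construct are adaptive and have no randomization of their own. They depend on $n$ and on the nominal plant $\theta$, and the estimator may know them completely.

A small example shows the first logarithm. Take $A=\operatorname{diag}(0,2)$ and $B=I$, and begin without feedback. After $O(\log n)$ steps, $|x_2|$ exceeds $n$. From then on, the input $u_2=-\sqrt n\,x_1+v_2$ has small gain relative to $\|x\|$. Now add the term $\epsilon(x_1+u_2/\sqrt n)$ to the first state equation. This changes $A$ by $\epsilon$. After the switch, the term equals $\epsilon v_2/\sqrt n$, and its total energy is $O(\epsilon^2)$. The whole trajectory is therefore worth only $O(\log n)$ samples. The same can be arranged at every stabilizable plant with two independent actuators.

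**Theorem 2.** *Let $\theta=[A,B]$ be stabilizable, with $\operatorname{rank}B\ge2$. There are $\ell,c>0$ such that, for every large $n$, some adaptive policy of gain at most $\ell$ has the following property. For every estimator, there is a plant $\theta_0$ with $\|\theta_0-\theta\|\le(\log n)^{-1/2}$ at which*
$$\mathbb P\big(\|\hat\theta_n-\theta_0\|\ge c(\log n)^{-1/2}\big)\ge1/4.$$

### 4.1 Larger Controllability Indices

A state coordinate that the input reaches after $j$ steps acts like an input with delay $j$. Suppose that its coefficient is uncertain by $(\log_{[j]}n)^{-1/2}$. Then it can play the role of $u_2$ above as soon as the state exceeds a power of $\log_{[j]}n$, which takes only about $\log_{[j+1]}n$ steps. This suggests an induction.

The obstacle is the noise. Fresh noise enters every coordinate at every step, and a delayed signal cannot cancel it. We therefore match the *distributions* of the trajectories. Random coefficients of the plant store the initial state of a lossless filter, and the feedback makes the plant run this filter. Under either of two hypotheses, the output is white noise of the same variance (Lemma 2).

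**Theorem 3.** *For each $k\ge1$ there is an integer $N(k)$ such that the following holds at every plant $\theta$ with $r_k(\theta)\ge N(k)$. There are $\ell,c>0$ such that, for every large $n$, some adaptive policy of gain at most $\ell$ has the following property. For every estimator, there is a plant $\theta_0$ with $\|\theta_0-\theta\|\le(\log_{[k]}n)^{-1/2}$ at which*
$$\mathbb P\big(\|\hat\theta_n-\theta_0\|\ge c(\log_{[k]}n)^{-1/2}\big)\ge1/4.$$

Combining the upper and lower bounds answers Problem 1 for these plants.

**Corollary 2.** *Let $\theta$ have controllability index $k$. Suppose that $r_k(\theta)\ge N(k)$, or that $k=1$ and $p\ge2$. Then, against every sufficiently large gain, the optimal rate at $\theta$ is*
$$(\log_{[k]}n)^{-1/2}.$$
*If $(k-1)r+N(k)\le p\le kr$, this applies to all plants outside a proper algebraic subset.*

The plant itself may be stable, since the feedback supplies the instability. For a stable plant, small gains preserve stability, which explains the requirement that $\ell$ be large.

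## 5 Concluding Remarks

An input perturbation of infinite energy identifies a controllable plant under every feedback of bounded gain (Corollary 1). The input matrix is learned at the usual rate, and each further Markov parameter costs one more logarithm (Theorem 1). With enough inputs, none of these logarithms can be removed (Theorems 2 and 3). The growth restrictions in earlier guarantees thus reflect a limit on all estimators.

Some cases remain open. Our $N(k)$ is doubly exponential in $k$, and we have not tried to minimize it. When $r_k$ is small, in particular for a single input, we do not know whether Theorem 1 is sharp. Our lower bounds also let the policy depend on the horizon. The slowest rate that one fixed policy can impose at one fixed plant is a separate question.

## A Proofs

### A.1 Proofs of Theorem 1 and Corollary 1

In this subsection, constants depend only on $b,p,r,k$, and $G_j=A_0^jB_0$. By (1) and the assumptions,
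$$\|x(t)\|+\|u(t)\|+\|\mu(t)\|\le C^{t+1}.\tag{2}$$
Since $\sigma_t$ is nonincreasing, summation by parts gives the following implication for any sequence $g_t\ge0$:
$$\sum_{t<m}g_t\le Cm\ \text{ for all }m\quad\Longrightarrow\quad\sum_{t<m}\sigma_t^2g_t\le C\lambda(m)\ \text{ for all }m.\tag{3}$$

**The weights.** By (2), $\sum_{t<m}\log(1/a_t)=\log\det V_m\le Cm$. Jensen's inequality and (3) yield
$$\sum_{t<m}\sigma_t^2a_t\ge\lambda(m)\exp\Big(-\frac1{\lambda(m)}\sum_{t<m}\sigma_t^2\log\frac1{a_t}\Big)\ge c\lambda(m).$$
Hence
$$\sum_{t<m}a_t\Sigma_t\succeq c\lambda(m)I.\tag{4}$$

**Exact responses.** Fix $j$, and let $y(t)=x(t+j+1)-\sum_{l<j}G_lu(t+j-l)$. Iterating (1) gives
$$y(t)=[A_0^{j+1},G_j]\,\mu(t)+G_jv(t)+\sum_{l=0}^jA_0^l\,w(t+j+1-l).\tag{5}$$
Let $\mathcal F_t$ be generated by the entire noise sequence, the policy's randomization, and $v(0),\dots,v(t-1)$. By (5), both $a_t$ and $\xi(t)=e_y(t)-G_jv(t)$ are $\mathcal F_t$-measurable, while $v(t)$ is independent of $\mathcal F_t$.

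We use the recursive least squares identity
$$\sum_{t<m}a_t\|e_y(t)\|^2=\min_\Theta\Big(\|\Theta\|_F^2+\sum_{t<m}\|y(t)-\Theta\mu(t)\|^2\Big).\tag{6}$$
To verify it, write the objective at time $t$ as its minimum plus $\operatorname{tr}(ZV_tZ')$, where $Z$ is the deviation from the minimizer. Adding $\|e_y(t)-Z\mu(t)\|^2$ raises the minimum by $a_t\|e_y(t)\|^2$.

Take $\Theta=[A_0^{j+1},G_j]$ in (6). By (5) and the assumptions, the right-hand side is at most $Cm$. Therefore $\sum_{t<m}a_t\|\xi(t)\|^2\le Cm$ on every path. Next,
$$\Phi_m(y)-G_j=M_m\Big(\sum_{t<m}a_t\Sigma_t\Big)^{-1},\qquad M_m=\sum_{t<m}a_t\Big[\xi(t)v(t)'+G_j\big(v(t)v(t)'-\Sigma_t\big)\Big].$$
Each entry of $M_m$ is a martingale. Its increments are bounded by the $\mathcal F_t$-measurable numbers $d_t=C\sigma_t(1+a_t\|\xi(t)\|)$. Since $a_t\le1$, (3) gives $\sum_{t<m}d_t^2\le C\lambda(m)$. Hoeffding's lemma and the maximal inequality for the exponential supermartingale give
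$$\mathbb P\Big(\max_{m'\le m}\|M_{m'}\|^2>C\lambda(m)\log(2/\delta)\Big)\le\frac\delta{k+1}.\tag{7}$$

**Estimated responses.** The map $\Phi_m$ is linear. By (2) and (4), it satisfies $\|\Phi_m(z)\|\le C^m\max_{t<m}\|z(t)\|$ for every sequence $z$. Applying this to $z=\hat y_j-y$ gives, on every path,
$$\|\hat G_j-G_j\|\le\frac{C\|M_{n_j}\|}{\lambda(n_j)}+C_*^{n_j}\sum_{l<j}\|\hat G_l-G_l\|\tag{8}$$
for a constant $C_*$. Choose $c_1\le1$ so that $C_*^m\sqrt m\le e^{m/(2c_1)}$ for all $m\ge1$. For $j\ge1$, we then have
$$C_*^{n_j}\lambda(n_{j-1})^{-1/2}\le n_j^{-1/2}\le\lambda(n_j)^{-1/2}.$$
The first claim follows from (7), (8) and induction on $j$.

Let $Z_-$ and $Z_+$ be the errors in $[\hat G_0,\dots,\hat G_{k-1}]$ and $[\hat G_1,\dots,\hat G_k]$. If $\|Z_-\|\le s/2$, then
$$\hat A-A_0=(Z_+-A_0Z_-)(\mathbf G_k+Z_-)^+,$$
and the last factor has norm at most $2/s$. This proves the second claim, with $C_2=4(1+b)^2(k+1)C_1$.

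For Corollary 1, apply (7) with $\delta=i^{-2}$ at the last $m$ satisfying $\lambda(m)\le2^i$. The Borel–Cantelli lemma gives $\|M_m\|=O(\lambda(m)^{2/3})$ almost surely. With the shorter horizons, both $C_*^{n_j}$ and $\lambda(n_j)$ are $\lambda(n_{j-1})^{o(1)}$. So (8) gives $\|\hat G_j-G_j\|=O(\lambda(n_j)^{-1/3})$ by induction. Every $n_j$ tends to infinity, and the corollary follows. ∎

### A.2 Proof of Theorem 2

Both lower bounds use two elementary facts. First, consider two models with the same policy and standard Gaussian noise. Suppose that their conditional means for $x(t+1)$, as functions of the data, differ by $D(t)$. The chain rule for relative entropy and Pinsker's inequality bound the total variation distance between the data laws by
$$\frac12\Big(\sum_{t<n}\mathbb E\|D(t)\|^2\Big)^{1/2},\tag{9}$$
where the expectation may be taken under either model. Second, the gain bound needs to hold only with high probability.

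**Lemma 1.** *Consider a rule $u(t)=\psi(t)+v(t)$, where $\psi(t)$ is a function of the data available at time $t$. Let $\mathbb P_\vartheta$ be its data law at the plant $\vartheta$, and let*
$$\mathcal E=\{\|\psi(t)\|\le\ell\|x(t)\|\text{ for all }t<n\}.$$
*Let $\pi_0,\pi_1$ be measures of mass at most one on sets of plants $\Theta_0,\Theta_1$ at distance at least $2\varrho$. Suppose that a probability $\mathbb Q$ satisfies $\mathbb Q(\mathcal E)\ge7/8$ and*
$$\int\mathbb P_\vartheta(\mathcal S)\,d\pi_h(\vartheta)\ge\mathbb Q(\mathcal S)-1/8$$
*for $h=0,1$ and all events $\mathcal S$. Then there is an adaptive policy of gain at most $\ell$ under which every estimator errs by at least $\varrho$, with probability at least $1/4$, at some plant in $\Theta_0\cup\Theta_1$.*

*Proof.* Set $L_t=\psi(t)x(t)'/\|x(t)\|^2$ if $0<\|\psi(t)\|\le\ell\|x(t)\|$, and $L_t=0$ otherwise. This leaves the data laws unchanged on $\mathcal E$. The two events $\mathcal S_h=\{\operatorname{dist}(\hat\theta_n,\Theta_h)\ge\varrho\}$ cover the sample space, so $\mathbb Q(\mathcal S_h)\ge1/2$ for some $h$. For this $h$, we have $\int\mathbb P_\vartheta(\mathcal S_h\cap\mathcal E)\,d\pi_h\ge1/4$. ∎

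**A large stabilizing gain.** There are a matrix $K_0$ and unit vectors $g,\phi$ such that $A+BK_0$ is stable and
$$\phi'(A+BK_0)^tBg=0\qquad\text{for all }t\ge0.$$
If $\theta$ is not controllable, take any stabilizing $K_0$, any $g$, and $\phi$ orthogonal to the reachable subspace. If it is controllable, Brunovský's theorem [15] states that feedback and changes of coordinates turn it into $\operatorname{rank}B$ decoupled delay lines. Let $g$ drive one line and let $\phi$ read another.

Put $K=K_0+\sqrt n\,g\phi'$. In the expansion of $(A+BK)^t$, every term with two factors $Bg\phi'$ vanishes. Thus $\sum_t\|(A+BK)^t\|\le C\sqrt n$.

**The policy.** Fix $\rho=\|A\|+3$ and a plane in $\mathbb R^r$ on which $B$ is injective. The equations
$$\rho\bar x=A\bar x+B\bar u,\qquad g'(\bar u-K\bar x)=0$$
have a solution with $\bar u$ in this plane and $\|\bar x\|=1$. It satisfies $\|\bar u\|\le C$.

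Let $T=\lceil\log n\rceil$ and $\tilde x(t)=x(t)-\rho^t\bar x$. Put $K_t=K_0$ for $t<T$ and $K_t=K$ afterwards. Use
$$\psi(0)=0,\qquad\psi(t)=\rho^t\bar u+K_t\tilde x(t)\quad(t\ge1).$$
Under $\mathbb Q=\mathbb P_\theta$, for $t\ge1$,
$$\tilde x(t+1)=(A+BK_t)\tilde x(t)+Bv(t)+w(t+1).$$
Hence $\mathbb E\|\tilde x(t)\|^2$ is at most $C$ for $t\le T$, and at most $Cn$ afterwards.

**The gain.** The quantity $R(t)=\|\tilde x(t)\|+\|K_t\tilde x(t)\|$ satisfies $\mathbb ER(t)\le Ce^t$. Since $\rho>e$, there is a $t_0$, independent of $n$, such that $R(t)\le\rho^t/2$ for all $t\ge t_0$ with probability at least $15/16$. On this event, $\|\psi(t)\|\le C\|x(t)\|$ for $t\ge t_0$. For $1\le t<t_0$, we have $\mathbb E\|\psi(t)\|\le C$, and the density of $x(t)$ is bounded by one. So $\mathbb Q(\mathcal E)\ge7/8$ for some $\ell$ independent of $n$.

**The alternative.** Let $\theta_1=\theta+\epsilon n^{-1/2}\phi g'[-K,I]$. Then $\|\theta_1-\theta\|=\epsilon(1+o(1))$, and
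$$D(t)=\epsilon\phi\Big(n^{-1/2}g'v(t)-\mathbf 1\{1\le t<T\}\,\phi'\tilde x(t)\Big).$$
Therefore $\sum_{t<n}\mathbb E\|D(t)\|^2\le C\epsilon^2T$. Take $\epsilon$ to be a small multiple of $T^{-1/2}$. By (9), Lemma 1 applies to the point masses at $\theta$ and $\theta_1$. ∎

### A.3 Proofs of Theorem 3 and Corollary 2

The next lemma whitens a linear system by means of a hidden Gaussian vector and a feedback with delay $i$. The law of the output does not depend on the transition matrix.

**Lemma 2.** *Fix $i\ge0$, $a>0$ and an $m\times m$ matrix $\Sigma\succ0$. There are constants $\kappa,C$ with the following property. For each $m\times m$ matrix $F$ with $\|F\|\le a$, there are matrices $E_t\in\mathbb R^{m\times(i+1)m}$ and $H_t\in\mathbb R^{m\times m}$, $t\ge1$, which are measurable in $F$ and have norm at most $C^t$. If $\zeta\sim N(0,I)$ and $w_1,w_2,\ldots\sim N(0,\Sigma)$ are independent, then the recursion*
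$$y_0=0,\qquad y_t=Fy_{t-1}+w_t+E_t\zeta+\sum_{l=i+1}^{t-1}H_ly_{t-l}\tag{10}$$
*produces independent $N(0,\kappa^2\Sigma)$ vectors $y_1,y_2,\dots$.*

*Proof.* After changing coordinates and enlarging $a$, we may take $\Sigma=I$. Let $\kappa=1+\sum_{l=0}^ia^l$. For $\alpha=(\alpha_0,\dots,\alpha_i)\in(\mathbb R^m)^{i+1}$, define
$$(\mathcal T\alpha)_s=\kappa^{-1}\sum_{l=0}^sF^l\alpha_{s-l},\qquad Z\alpha=(0,\alpha_0,\dots,\alpha_{i-1}).$$
Then $\|\mathcal T\|<1$ and $\mathcal TZ=Z\mathcal T$. With $\Lambda=(I-\mathcal T'\mathcal T)^{1/2}$, it follows that
$$\|\Lambda Z\alpha\|^2+\|\alpha_i\|^2=\|\Lambda\alpha\|^2+\|(\mathcal T\alpha)_i\|^2.$$
So the map $(\Lambda Z\alpha,\alpha_i)\mapsto(\Lambda\alpha,(\mathcal T\alpha)_i)$ is an isometry. By the Gram–Schmidt process, it extends measurably to an orthogonal matrix $U$ on $\mathbb R^{(i+1)m}\oplus\mathbb R^m$. Denote its blocks by $U_{11},U_{12},U_{21},U_{22}$. Taking $\alpha=(0,\dots,0,\alpha_i)$ shows that $U_{22}=I/\kappa$.

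Define $\chi_0=\zeta$ and $(\chi_t,y_t/\kappa)=U(\chi_{t-1},w_t)$. The map from $(\zeta,w_1,\dots,w_t)$ to $(\chi_t,y_1/\kappa,\dots,y_t/\kappa)$ is orthogonal, so the $y_t$ have the required law.

It remains to derive (10). With $W=U_{11}-\kappa U_{12}U_{21}$, we have
$$y_t=w_t+\kappa U_{21}\chi_{t-1},\qquad\chi_t=W\chi_{t-1}+U_{12}y_t.$$
Put $E_t=\kappa U_{21}W^{t-1}$ and $H_l=E_lU_{12}-\mathbf 1\{l=1\}F$. The norm bounds hold because $\|W\|\le1+\kappa$. Eliminating $\chi$ gives (10), except that the sum starts at $l=1$.

Now set $\zeta=0$. Induction on $t\le i+1$ gives
$$\chi_t=\Lambda(0,\dots,0,w_1,\dots,w_t),\qquad y_t=\sum_{l<t}F^lw_{t-l}.$$
Thus $y_{i+1}=Fy_i+w_{i+1}$, while $y_1,\dots,y_i$ can take arbitrary values. Hence $H_1=\dots=H_i=0$. ∎

We now prove Theorem 3. Write $\theta=[A,B]$, and let $n$ be large.

**Step 1: Delay lines inside the plant.** Let $\mathcal W$ be the orthogonal complement of the range of $\mathbf G_{k-1}$ in the range of $\mathbf G_k$. It has dimension $r_k(\theta)$. For $\phi\in\mathcal W$, we have $\phi'A^lB=0$ when $l\le k-2$. Moreover, $\phi\mapsto\phi'A^{k-1}B$ is injective on $\mathcal W$.

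For nonzero $\phi\in\mathcal W$, the rows $\phi',\phi'A,\dots,\phi'A^{k-1}$ are linearly independent. Indeed, multiplying a relation with highest power $l$ by $A^{k-1-l}B$ would give $\phi'A^{k-1}B=0$.

Let $N$ be the number of lines specified below, and set $N(k)=k^2N$. Choose nonzero $\phi_1,\dots,\phi_N\in\mathcal W$ so that the spaces $\operatorname{span}\{\phi_a'A^l:0\le l<k\}$ are mutually orthogonal. This can be done successively, since each choice is subject to fewer than $k^2N$ linear constraints. Define
$$z_{a,0}=\phi_a'A^{k-1}(Ax+Bu),\qquad z_{a,l}=\phi_a'A^{k-l}x\quad(1\le l\le k).$$
At the plant $\theta$,
$$z_{a,l}(t+1)=z_{a,l-1}(t)+\phi_a'A^{k-l}w(t+1).$$
A *line of length $j$* consists of the input $z_{a,0}$ and the *cells* $z_{a,1},\dots,z_{a,j}$. Its *output* is $z_{a,j}$.

The rows $\phi_a'A^{k-1}B$ are linearly independent. So there are fixed matrices $K_0,R$ such that, for any vector of *commands* $f\in\mathbb R^N$, the input $u=K_0x+Rf+v$ gives
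$$z_{a,0}=f_a+\phi_a'A^{k-1}Bv.$$

We use two lines of length one, called the *sensor* and the *clock*. For each $0\le j\le k$, we also use a *bank* of $N_j$ lines of length $j$. Let $s_j$ be the output vector of bank $j$. Let $X_j=S_jx\in\mathbb R^{m_j}$ collect the sensor cell and all cells of banks $j+1,\dots,k$. The sizes are $m_k=N_k=1$ and, for $j<k$,
$$m_j=m_{j+1}+(j+1)N_{j+1},\qquad d_j=(j+1)m_j,\qquad N_j=2m_j(d_j+1).$$
Thus $N=2+\sum_jN_j$ depends only on $k$.

Each $S_j$ has full row rank. By orthogonality, adding $S_j^+\gamma$ to $x$ adds $\gamma$ to $X_j$ and changes no other cell of our lines. At the plant $\theta$, if the lines of $X_j$ receive no commands, then
$$X_j(t+1)=\bar A_jX_j(t)+\bar B_jv(t)+S_jw(t+1),$$
where $\bar A_j$ is a shift with $\bar A_j^k=0$.

**Step 2: Two families of plants.** Let
$$T_0=n,\qquad T_{j+1}=\lceil\log T_j\rceil,\qquad\epsilon_j=\eta\,T_j^{-1/2},$$
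where $\eta\in(0,1]$ is a small constant chosen later. Then $T_k\sim\log_{[k]}n$ and $\epsilon_0\le\dots\le\epsilon_k$.

For $h\in\{0,1\}$ and $\zeta=(\zeta_0,\dots,\zeta_{k-1})$ with $\zeta_j\in\mathbb R^{d_j}$, let $\theta(h,\zeta)$ be the linear plant
$$x(t+1)=Ax(t)+Bu(t)+\sum_{j=0}^kS_j^+\Gamma_js_j(t)+w(t+1).\tag{11}$$
Here $\Gamma_k=h\epsilon_k$. For $j<k$, identify $\mathbb R^{N_j}$ with the quadruples $(E^0,\gamma^0,E^1,\gamma^1)$, where $E^h\in\mathbb R^{m_j\times d_j}$ and $\gamma^h\in\mathbb R^{m_j}$. Define the linear map
$$\Gamma_j(E^0,\gamma^0,E^1,\gamma^1)=\epsilon_j(E^h\zeta_j+\gamma^h).$$

For $i<k$, the terms $j>i$ in (11) can be written as $S_i^+\Delta_i(h,\zeta)X_i(t)$. The matrix $\Delta_i$ reads only the outputs of banks $j>i$. It is an affine function of $\zeta_{i+1},\dots,\zeta_{k-1}$, with Lipschitz constant at most $C\epsilon_k$.

Give $\zeta$ the standard Gaussian law. Fix $M$ so that $\mathcal G=\{\max_j\|\zeta_j\|\le M\}$ has probability at least $15/16$. On $\mathcal G$, we have $\|\Gamma_j\|\le C\epsilon_j$ and $\|\theta(h,\zeta)-\theta\|\le C\epsilon_k$.

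There is a fixed pair $(x,u)$ with $s_k=1$ and $s_j=0$ for all $j<k$. Evaluating the plants at this pair shows that
$$\|\theta(1,\zeta)-\theta(0,\tilde\zeta)\|\ge c\,\epsilon_k\qquad\text{for all }\zeta,\tilde\zeta.\tag{12}$$

**Step 3: The policy and two ideal models.** By *step $t$* we mean the transition from time $t$ to time $t+1$. An *instruction* for step $t$ through bank $j$ is a quadruple computed from the data available at time $t-j$. It is sent by setting the command $f_j(t-j)$ of that bank equal to the quadruple divided by $\epsilon_j$. Thus
$$\Gamma_jf_j(t-j)=E^h\zeta_j+\gamma^h.\tag{13}$$
The clock receives the command $\rho z_*(t)$, where $z_*$ is its cell and $\rho$ is chosen in Step 6. All other commands are zero.

Let $\tau=2k+\sum_{j<k}d_j$. The steps are scheduled as follows.

- For $1\le i<k$, *window $i$* consists of the steps $T_{i+1}\le t<T_i-\tau$. Window $0$ consists of the steps $T_1\le t<n$.
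- The $\tau$ steps before window $i$ begin with $k$ idle steps. Then comes one *reading* step for each coordinate of each $\zeta_j$ with $i<j<k$. The remaining steps, at least $k$ of them, are idle.
- All other steps are idle.

We define the instructions together with two auxiliary models $\mathbb Q_0,\mathbb Q_1$, recursively in time. Under $\mathbb Q_h$, the vector $\zeta$ is standard Gaussian and
$$x(t+1)=Ax(t)+Bu(t)+\iota(t)+w(t+1).$$
The term $\iota(t)$ will be affine in at most one $\zeta_j$, with coefficients determined by the past data. Given the data, the $\zeta_j$ are therefore independent Gaussian vectors under $\mathbb Q_h$. Their means and precision matrices are given by the linear regression formulas. The policy evaluates these formulas for both values of $h$, so it never uses the true $h$ or $\zeta$.

*Idle steps.* There is no instruction, and $\iota(t)=0$.

*Reading steps before window $i$.* Let $\bar\zeta_j^h$ and $P_j^h$ be the conditional mean and precision of $\zeta_j$ under $\mathbb Q_h$ at time $T_{i+1}-\tau$. Put
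$$\omega_j^h=(P_j^h)^{1/2}(\zeta_j-\bar\zeta_j^h).$$
For the coordinate $a$ of $\zeta_j$, send through bank $j$ the instruction for which
$$E^h\zeta_j+\gamma^h=\sqrt{T_i}\;\omega_{j,a}^h\,e_{\rm sen}\qquad\text{identically in }\zeta_j,\quad h=0,1.$$
Here $e_{\rm sen}$ is the unit vector of the sensor cell. Set $\iota(t)=S_j^+(E^h\zeta_j+\gamma^h)$.

These readings multiply the precision $P_j^h\succeq I$ by $1+cT_i$, where $1/c$ is the variance of the sensor noise. Let $\hat\zeta_j^h$ be the resulting conditional mean, projected onto the ball of radius $M$. It is available at time $T_{i+1}-k$. Under $\mathbb Q_h$,
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\zeta_j-\hat\zeta_j^h\|^4\big]\le C/T_i^2\qquad(i<j<k).\tag{14}$$

*Window $i$.* Write $T=T_{i+1}$ and $\hat\Delta^h=\Delta_i(h,\hat\zeta^h)$, so that $\|\hat\Delta^h\|\le C\epsilon_k\le1$. Apply Lemma 2 with delay $i$, $a=2$, $\Sigma=S_iS_i'$ and $F=\bar A_i+\hat\Delta^h$. This gives matrices $E_t^h,H_t^h$, with the same $\kappa$ for both $h$. Define
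$$\bar X(T)=X_i(T),\qquad\bar X(t+1)=\bar A_i\bar X(t)+\bar B_iv(t),\qquad y(t)=X_i(t)-\bar X(t).$$
For step $t$, send through bank $i$ the instruction
$$E^h=E^h_{t+1-T},\qquad\gamma^h=\sum_{l=i+1}^{t-T}H_l^h\,y(t+1-l)-\mathbf 1\{t\ge T+k\}\,\hat\Delta^h\bar X(t).$$

This instruction is available at time $t-i$. The sum involves $y$ only up to that time. For $t\ge T+k$, the vector $\hat\Delta^h\bar X(t)$ involves only the perturbations $v(t-j)$ with $j>i$, because $\hat\Delta^h$ reads only the outputs of those banks. Finally, set
$$\iota(t)=S_i^+\Big(E^h\zeta_i+\gamma^h+\hat\Delta^hX_i(t)-\mathbf 1\{t<T+k\}\,\hat\Delta^h\bar X(t)\Big).$$

**Step 4: The ideal models have the same data law.** The policy is the same in both models. We compare the conditional laws of successive stretches of data. For idle steps, there is nothing to prove.

Consider the $\tau$ steps before a window, conditionally on the data at their start. Under $\mathbb Q_h$, the coordinates $\omega_{j,a}^h$ are independent standard Gaussian variables. They are also independent of the later noise and perturbations. The law of this stretch therefore does not depend on $h$.

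Now consider window $i$, conditionally on the data at time $T$. The vector $\zeta_i$ has not yet entered the ideal dynamics, so it is still standard Gaussian. The lines of $X_i$ receive no commands during the window. Substituting $\gamma^h$ into $\iota(t)$ gives
$$y(t+1)=(\bar A_i+\hat\Delta^h)y(t)+S_iw(t+1)+E^h_{t+1-T}\zeta_i+\sum_{l=i+1}^{t-T}H_l^h\,y(t+1-l),$$
with $y(T)=0$. This is (10). So the vectors $y(t+1)$ are independent $N(0,\kappa^2S_iS_i')$ for either $h$. They are independent of the window's perturbations and of the noise components $(I-S_i^+S_i)w(t+1)$. These three sequences determine the data through
$$S_ix(t+1)=\bar X(t+1)+y(t+1),$$
$$(I-S_i^+S_i)\,x(t+1)=(I-S_i^+S_i)\big(Ax(t)+Bu(t)+w(t+1)\big).$$
Neither equation involves $h$. Hence $\mathbb Q_0$ and $\mathbb Q_1$ have a common data law, which we call $\mathbb Q$.

**Step 5: The ideal models are close to the true ones.** In this step, expectations are under $\mathbb Q_h$, and constants do not depend on $\eta$ or $\rho$.

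In the $k$ steps before window $i$, the lines of $X_i$ receive no commands and $\iota=0$. Each cell of $X_i(T)$ is thus a sum of one perturbation term and at most $k$ noise terms. Since $\bar A_i$ is nilpotent and $X_i=\bar X+y$,
$$\mathbb E\|X_i(t)\|^4+\mathbb E\|\bar X(t)\|^4\le C\tag{15}$$
throughout the window, including its final state.

Let $\tilde s_j(t)=s_j(t)-f_j(t-j)$, where commands at negative times are zero. We claim that $\mathbb E\|\tilde s_j(t)\|^2\le C$ for all $j$ and $t$. The term $\iota$ affects the cells of bank $j$ only during windows $i<j$. There are two cases.

- None of the steps $t-j,\dots,t-1$ lies in such a window. Then $\tilde s_j(t)$ is a sum of at most $j$ noise terms and at most one perturbation term.
- One of them does. Then step $t$ lies in that window or among the $k$ idle steps after it, so $f_j(t-j)=0$. Also, $s_j(t)$ is part of a vector covered by (15), plus at most $j$ noise terms.

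This proves the claim.

Let $D(t)=\sum_jS_j^+\Gamma_js_j(t)-\iota(t)$ be the difference between the true and ideal conditional means. By (13), outside the windows,
$$D(t)=\sum_{j=0}^kS_j^+\Gamma_j\tilde s_j(t).$$
So $\mathbb E[\mathbf 1_{\mathcal G}\|D(t)\|^2]\le C\epsilon_k^2$, and there are at most $T_k+k\tau$ such steps. In window $i$,
$$D(t)=\sum_{j\le i}S_j^+\Gamma_j\tilde s_j(t)+S_i^+\Big[\big(\Delta_i(h,\zeta)-\hat\Delta^h\big)X_i(t)+\mathbf 1\{t<T+k\}\,\hat\Delta^h\bar X(t)\Big].$$
By (14), (15) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|D(t)\|^2\big]\le C\Big(\epsilon_i^2+\frac{\epsilon_k^2}{T_i}+\epsilon_k^2\,\mathbf 1\{t<T+k\}\Big).$$
The window has at most $T_i$ steps, and $T_i\epsilon_i^2=\eta^2$. Summing over all steps gives
$$\sum_{t<n}\mathbb E\big[\mathbf 1_{\mathcal G}\|D(t)\|^2\big]\le C\eta^2.$$

Apply (9) conditionally on $\zeta$, and integrate over $\mathcal G$. If $\eta$ is small enough, then for every event $\mathcal S$,
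$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathbb P_{\theta(h,\zeta)}(\mathcal S)\big]\ge\mathbb Q(\mathcal S)-\frac1{16}-C\eta\ge\mathbb Q(\mathcal S)-\frac18.\tag{16}$$

**Step 6: The gain is bounded.** Bank $j$ carries instructions only for steps $t\ge T_{j+1}$. For these steps, $1/\epsilon_j\le e^t/\eta$.

A window instruction for step $t$ has expected norm at most $C^{t+1}$ under $\mathbb Q$, by Lemma 2 and (15). The same holds for a reading instruction, for three reasons:

- We have $T_i\le e^{t+\tau}$.
- We have $\|P_j^h\|\le C^{t+1}$. Indeed, window $j$ contributes at most $C^{t+1}$ to the precision, and each of the fewer than $k$ earlier rounds of readings multiplies it by at most $Ce^t$.
- Since $\mathbb Q$ is the data law of $\mathbb Q_h$, we have $\mathbb E\|\bar\zeta_j^h\|\le\mathbb E\|\zeta_j\|$ for both $h$.

Let $f_{\rm bank}(t)$ collect the commands sent to the banks at time $t$. It vanishes for $t<T_k-k$. By the bounds above, $\mathbb E\|f_{\rm bank}(t)\|\le\beta^{t+1}/\eta$ for some $\beta\ge1$ independent of $n$ and $\rho$.

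Take $\rho=4\beta$. The clock value $z_*(t)$ is the sum of $\rho^{t-1}$ times a fixed nondegenerate Gaussian variable and an independent term. So its density is at most $C\rho^{1-t}$. Comparing both quantities below with $(2\beta)^t$ gives
$$\mathbb Q\big(\|f_{\rm bank}(t)\|>|z_*(t)|\big)\le C\,2^{-t}/\eta.$$
The sum over $t\ge T_k-k$ tends to zero as $n\to\infty$. Outside these events,
$$\|K_0x(t)+Rf(t)\|\le\ell\|x(t)\|\qquad\text{for all }t<n,$$
with $\ell$ independent of $n$. Hence $\mathbb Q(\mathcal E)\ge7/8$ for large $n$.

Apply Lemma 1 to $\Theta_h=\{\theta(h,\zeta):\zeta\in\mathcal G\}$, with $\pi_h$ induced by the Gaussian measure restricted to $\mathcal G$. Its remaining hypotheses are (12) and (16). For small $\eta$, both families lie within $(\log_{[k]}n)^{-1/2}$ of $\theta$. Theorem 3 follows. ∎

**Proof of Corollary 2.** On a small neighborhood of $\theta$, the $p$-th singular value of $\mathbf G_k$ is bounded below. Choose $b\ge\ell$ large enough to bound the plants in this neighborhood and to make Assumption 2 hold with probability at least $0.95$. Apply Theorem 1 with $\delta=0.05$. Since $\lambda(n_k)=n_k\sim c_1\log_{[k]}n$, the stated rate is attainable. Theorems 2 and 3 exclude every faster rate.

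Finally, the conditions $\operatorname{rank}\mathbf G_j=\min(jr,p)$ hold when $B$ injects into the first $\min(r,p)$ coordinates and $A$ shifts coordinates by $r$. They therefore hold outside a proper algebraic subset. In the stated range of dimensions, they give controllability index $k$ and $r_k=p-(k-1)r\ge N(k)$. ∎
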